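\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\renewcommand{\bibsection}{\section*{References}}

\newcommand{\ent}{\mathtt{ent}}
\newcommand{\topos}{\mathit{topos}}
\newcommand{\ASV}{\mathrm{ASV}}
\newcommand{\SHAP}{\mathrm{SHAP}}
\newcommand{\OBDD}{\mathrm{OBDD}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sz}[1]{\lVert #1\rVert}

\begin{document}

\title{Beyond Naive Bayes: When Asymmetric Shapley Values Are as Easy as SHAP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the exact computation of Asymmetric Shapley Values (ASV) when a Bayesian network supplies both the data distribution and the causal graph. Companeetz, Cifuentes and Abriola proved that, for every family of models, ASV under Naive Bayes networks is tractable exactly when SHAP under product distributions is. We introduce a graph parameter, the \emph{release number}, and extend their theorem to networks in which this parameter is polynomial in the size of the network. These include all networks with a vertex cover of bounded size.
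We then show that the condition is necessary for every class of graphs that has bounded treewidth, is closed under deleting nodes, or is closed under deleting arcs. For arbitrary classes it is necessary up to a $\log\log$ factor in the exponent. The lower bounds hold for ordered binary decision diagrams under a non-uniform Exponential Time Hypothesis, and unconditionally for black-box algorithms.
Finally, for classes closed under subgraphs we obtain a dichotomy: the equivalence holds if the vertex cover number is bounded, and otherwise ASV is \#\textsc{P}-hard for decision diagrams.
\end{abstract}

\begin{center}
{\Large\bfseries Más allá de Naive Bayes: cuándo los Shapley Values Asimétricos son tan fáciles como SHAP}
\end{center}

\begin{abstract}
Companeetz, Cifuentes y Abriola probaron que, para toda familia de modelos, ASV bajo redes Naive Bayes es tratable si y sólo si SHAP lo es bajo distribuciones producto. Extendemos su teorema a las redes cuyo \emph{número de liberación} es polinomial en el tamaño de la red. Bajo una versión no uniforme de la Hipótesis del Tiempo Exponencial, esta condición es necesaria para toda clase de grafos de \textit{treewidth} acotado, cerrada por eliminación de nodos o cerrada por eliminación de arcos. Para clases arbitrarias lo es salvo un factor $\log\log$ en el exponente. Para clases cerradas por subgrafos obtenemos una dicotomía determinada por el tamaño del cubrimiento por vértices.
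\end{abstract}

\section{Introduction}

A common way of explaining a prediction is to divide it among the input features. The SHAP score \citep{lundberg} does so with the Shapley value \citep{shapley}: the features are revealed in a random order, and each one is credited with the change it causes in the expected prediction. Asymmetric Shapley Values (ASV), due to \citet{frye}, only admit orders in which causes are revealed before their effects. In game theory, this is the value under precedence constraints of \citet{faigle}.

The cost of SHAP is well understood when the features are independent. For every family of models it matches the cost of computing the mean prediction \citep{vdb}, so it is polynomial for decision trees, decision diagrams, and deterministic decomposable circuits \citep{arenas,vdb}. Under a Naive Bayes distribution, in contrast, SHAP is \textsc{NP}-hard for a model that returns one of its inputs \citep{vdb}. Exact algorithms for dependent features therefore need additional structure. \citet{marzouk} handle weighted automata under Markovian distributions, and \citet{witter} compute an interventional score in time linear in a number of classes of coalitions, which may be exponential.

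The closest work to ours is that of \citet{source}. Their main theorem says that ASV escapes the hardness of Naive Bayes: for \emph{every} family of models, ASV on these networks is tractable exactly when SHAP is tractable under independence. A result of this kind lets us reuse any algorithm for independent features without looking inside the model. Its proof, however, is specific to one shape of graph, since it uses that the root always comes first and leaves an ordinary Shapley value behind. For other rooted trees they enumerate the possible sets of predecessors of a feature, and there are exponentially many of these already in trees with three non-leaf nodes.

In this paper we ask which causal graphs admit such a theorem. We define the \emph{release number} $\tau$ of a graph and show that, on any network with $n$ features, an ASV is a linear combination of at most $3n\tau^4$ means of the model under product distributions. This extends the theorem of \citet{source} to networks with polynomial release number, in which the causes may be several, may depend on each other and may be revealed in any admissible order. We then prove a converse. Under a complexity hypothesis, the extension is the largest possible for all classes of polytrees, and more generally for classes of bounded treewidth and classes closed under deleting nodes or arcs. For the remaining classes a gap between polynomial and slightly superpolynomial release number is left open. The lower bounds also expose a source of hardness unrelated to inference: the causal order alone can make ASV intractable, even if the features are independent.

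\section{Definitions}

Let $X$ be a set of $n$ binary features and $\ent(X)=\{0,1\}^X$ the set of entities. We write $y_S$ for the restriction of an entity $y$ to $S\subseteq X$, and $\mathbf 1_S$ for the entity that equals $1$ exactly on $S$. A \emph{classifier} is a function $M:\ent(X)\to\{0,1\}$. A \emph{family of models} $\F$ is a set of representations of classifiers that can be evaluated in polynomial time. One example is the family $\OBDD$ of ordered binary decision diagrams, each with its own variable order. Logarithms are in base $2$, and $[d]=\{1,\dots,d\}$.

A \emph{Bayesian network} $N$ consists of a directed acyclic graph (DAG) $C$ on $X$ and, for each node $v$ with parent set $p(v)$, a table of rational conditional probabilities $\theta_v$. It defines the distribution $\Pr[y]=\prod_v\theta_v(y_v\mid y_{p(v)})$. Tables are listed in full, so the bit length $|N|$ is at least the number of rows
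\[
\sz C=\sum_{v\in X}2^{|p(v)|}\ \ge\ n .
\]
A set of nodes is \emph{ancestral} if it contains the parents of all its members. We denote by $C[S]$ the subgraph induced by $S$, by $\topos(C)$ the set of topological orders of $C$, and by $\pi_{<x}$ the set of nodes that precede $x$ in the order $\pi$. Treewidth and vertex covers refer to the underlying undirected graph. Classes of DAGs are closed under renaming nodes.

\begin{definition}[Asymmetric Shapley Values \citep{frye}]
Let $e$ be an entity of positive probability under $N$, and put $\nu_{M,e}(S)=\E[M(y)\mid y_S=e_S]$. The ASV of a feature $x$ is
\[
\phi_{M,e}(x)=\frac1{|\topos(C)|}\sum_{\pi\in\topos(C)}\bigl[\nu_{M,e}(\pi_{<x}\cup\{x\})-\nu_{M,e}(\pi_{<x})\bigr].
\]
\end{definition}

The definition also makes sense for real-valued $M$, and it is linear in $M$. Summing over $x$ gives a telescoping sum for each order, so
\begin{equation}\label{eq:eff}
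\sum_{x\in X}\phi_{M,e}(x)=M(e)-\E[M].
\end{equation}

For a class $\CC$ of DAGs, $\ASV(\F,\CC)$ is the problem of computing $\phi_{M,e}(x)$ from $M\in\F$, a network whose graph is promised to lie in $\CC$, $e$ and $x$. When $C$ has no arcs the distribution is a \emph{product distribution} (probabilities $0$ and $1$ are allowed) and $\phi$ is the SHAP score. We call this problem $\SHAP(\F)$. By Theorem~2 of \citet{vdb}, $\SHAP(\F)$ is equivalent under polynomial-time Turing reductions to computing $\E[M]$ for $M\in\F$ under product distributions. In particular, $\SHAP(\OBDD)$ is solvable in polynomial time.

A \emph{Naive Bayes} graph is a star whose arcs leave the centre. Theorem~1 of \citet{source} states that, for the class $\CC$ of these graphs and any $\F$, the problem $\ASV(\F,\CC)$ is solvable in polynomial time if and only if $\SHAP(\F)$ is.

\section{Theoretical Results}

\subsection{Tractability of ASV beyond Naive Bayes}

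Call a node \emph{inner} if it has a child, and a \emph{sink} otherwise. Throughout, $I$ is the set of inner nodes and $k=|I|$. While a topological order is being built, a sink becomes available at the moment its last parent is placed. Our parameter records how these moments can be spread over the inner nodes.

\begin{definition}[Release number]
For $\pi\in\topos(C)$, the \emph{release map} $\alpha_\pi$ sends each non-isolated sink to its last parent in $\pi$. Let $m_h(\pi)=|\alpha_\pi^{-1}(h)|$. The \emph{release number} of $C$ is
\[
\tau(C)=\max_{\pi\in\topos(C)}\ \prod_{h\in I}\bigl(2+m_h(\pi)\bigr).
\]
A class $\CC$ is \emph{tame} if there is a constant $c$ with $\tau(C)\le\sz C^c$ for all $C\in\CC$.
\end{definition}

To reduce SHAP to ASV we need the class to offer some graph of each size. We say that $\CC$ is \emph{rich} if, given $n$, one can construct in time $n^{O(1)}$ a graph $C\in\CC$ with $n$ nodes and $\sz C\le n^{O(1)}$. Any class containing the Naive Bayes graphs, or the graphs without arcs, is rich.\footnote{All proofs are given in the appendix.}

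\begin{theorem}\label{thm:upper}
For any classifier $M$ and any network $N$ with graph $C$, the value $\phi_{M,e}(x)$ can be computed from at most $3n\,\tau(C)^4$ means of $M$ under product distributions, in additional time polynomial in $|N|$ and $\tau(C)$.

Consequently, let $\F$ be any family of models and $\CC$ any tame class. Then $\ASV(\F,\CC)$ reduces to $\SHAP(\F)$ in polynomial time. If $\CC$ is also rich, the two problems are polynomial-time equivalent.
\end{theorem}

A Naive Bayes graph has release number $n+1$, so Theorem~\ref{thm:upper} contains the theorem of \citet{source}. The next bounds provide many other tame classes.

\begin{proposition}\label{prop:examples}
If $C$ has a vertex cover of size $c$, then $\tau(C)\le(2\sz C)^{2c}$. If a DAG $C'$ is obtained from $C$ by adding one arc, then $\tau(C')\le3\tau(C)$.
\end{proposition}

For instance, take a fixed number of causes with any acyclic dependencies among them, and any number of effects, each depending on its own subset of the causes. Then add $O(\log n)$ further arcs anywhere, keeping the graph acyclic. On the resulting networks ASV is tractable for every family with tractable SHAP, such as deterministic decomposable circuits. No compatibility between the structure of the model and that of the network is required.

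\subsection{Grouping topological orders by their release map}

\citet{source} group together the orders that have the same set $\pi_{<x}$. Consider a root with two children, each of which has $m$ leaves. If $x$ is a leaf there are at least $2^{2m-1}$ such sets, whereas $\tau=2(m+2)^2$. We instead group the orders by their release map. The inner nodes may have $k!$ orders, which need not be polynomial in $\tau$, but they produce few distinct maps.

\begin{proposition}\label{prop:maps}
A DAG $C$ has at most $\tau(C)^2$ release maps, and they can be listed in time polynomial in $n$ and $\tau(C)$.
\end{proposition}

Release maps are the acyclic orientations of the hypergraph formed by the parent sets of the sinks. The proof uses the known fact that such an orientation is determined by its degree vector, which is a vertex of the hypergraphic polytope \citep{bbm}.

Now fix $x$ and a release map $\alpha$, and let $H=I\cup\{x\}$. The other nodes fall into \emph{groups}: $G_h=\alpha^{-1}(h)\setminus\{x\}$ for $h\in I$, and the set $G_0$ of isolated nodes other than $x$. The \emph{type} of a set $S\subseteq X$ is the pair $(J,\mathbf c)$, where $J=S\cap H$ and $\mathbf c=(|S\cap G_h|)_{h\in I\cup\{0\}}$.

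\begin{proposition}\label{prop:weights}
The number of orders $\pi\in\topos(C)$ with $\alpha_\pi=\alpha$ and $\pi_{<x}=S$ depends only on the type $(J,\mathbf c)$ of $S$. These numbers $w_\alpha(J,\mathbf c)$, and also $|\topos(C)|$, can be computed in time polynomial in $n$ and $\tau(C)$.
\end{proposition}

Thus we never need the value of a single coalition, only the total value of each type. These totals are the coefficients of a polynomial that can be evaluated through means under product distributions. This last step is a multivariate form of the interpolation argument of \citet{vdb}.

\subsection{Limits of the equivalence}

We give lower bounds in two settings. The first uses the following version of the Exponential Time Hypothesis (ETH) of \citet{ip}.

\begin{quote}
\emph{Non-uniform ETH.} There is $\delta>0$ such that, for all sufficiently large $m$, every Boolean circuit deciding the satisfiability of 3-CNF formulas with $m$ clauses has at least $2^{\delta m}$ gates.
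\end{quote}

This is stronger than the usual ETH. We use it because we allow classes that are undecidable, or whose difficult members occur only at very rare sizes.

The second setting needs no hypothesis. A \emph{black-box algorithm} is a deterministic procedure that receives $N$, $e$ and $x$ and returns $\phi_{M,e}(x)$ for an unknown function $M:\ent(X)\to\mathbb R$. It may query the exact mean of $M$ under any product distribution, and its running time is unrestricted. The algorithm of Theorem~\ref{thm:upper} is of this kind.

\begin{theorem}\label{thm:lower}
Let $\CC$ be a class of DAGs, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] non-uniform ETH is true and $\ASV(\OBDD,\CC)$ is solvable in polynomial time;
\item[(b)] some black-box algorithm makes $|N|^{O(1)}$ queries on networks over $\CC$.
\end{enumerate}
Then $\tau(C)\le\sz C^{O(\log\log\sz C)}$ on $\CC$. If moreover $\CC$ has bounded treewidth, or is closed under deleting nodes, or is closed under deleting arcs, then $\CC$ is tame.
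\end{theorem}

Since $\SHAP(\OBDD)$ is tractable, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine into a characterization.

\begin{corollary}\label{cor:main}
Assume non-uniform ETH. Let $\CC$ have bounded treewidth, or be closed under deleting nodes, or be closed under deleting arcs. The following are equivalent:
\begin{enumerate}
\item $\CC$ is tame.
\item For every family $\F$, if $\SHAP(\F)$ is solvable in polynomial time then so is $\ASV(\F,\CC)$.
\item $\ASV(\OBDD,\CC)$ is solvable in polynomial time.
\end{enumerate}
\end{corollary}

The release number can be large for two reasons, and each yields a different reduction. If there are many inner nodes, the tables can force many pairs of features to be equal. A decision diagram then gets to read the same information twice, in two different orders. \citet{khosravi} used copies of variables in this way to prove the hardness of expected predictions.

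The second reason is particular to ASV. The sinks released by one node share the time at which that node was placed, so two disjoint sets of them carry correlated information about this time. We show that this correlation can be turned into an equality test, even when the features are independent. As an example, take a root with $\lceil\log\log m\rceil$ children, each of which has $m$ leaves. Every network on this tree is a mixture of $O(\log m)$ product distributions, so each value $\nu_{M,e}(S)$ is easy to compute for decision diagrams. Nevertheless the class is not tame, and by Corollary~\ref{cor:main} ASV is intractable on it under non-uniform ETH.

When the class is closed under both kinds of deletion, the boundary takes a familiar form and ETH is not needed.

\begin{theorem}\label{thm:vc}
Let $\CC$ be closed under subgraphs and contain arbitrarily large graphs. If the vertex cover number is bounded on $\CC$, then $\ASV(\F,\CC)$ and $\SHAP(\F)$ are polynomial-time equivalent for every family $\F$. Otherwise $\ASV(\OBDD,\CC)$ is \#\textup{\textsc{P}}-hard under Turing reductions.
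\end{theorem}

\section{Conclusions and open questions}

We have shown that the equivalence between ASV and SHAP under independence is governed by the release number of the causal graph. It extends from Naive Bayes to every rich class in which this number is polynomial in the size of the network. Under non-uniform ETH it extends no further among classes of bounded treewidth, or among classes closed under deleting nodes or arcs. These lower bounds limit theorems that cover all families of models at once. They do not exclude efficient algorithms on other graphs for families weaker than decision diagrams.

The main open question is whether tameness is necessary for every class, that is, whether the factor $\log\log\sz C$ can be removed from Theorem~\ref{thm:lower}. The unresolved graphs have logarithmically many inner nodes, each releasing at most polylogarithmically many sinks. It would also be useful to lower the exponent $4$ in Theorem~\ref{thm:upper}, and to evaluate the algorithm experimentally, which we have not done.

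\appendix
\section{Appendix}

\subsection{The algorithm}

We write $\tau=\tau(C)$. Note that $2^k\le\tau$. The proof of Theorem~\ref{thm:upper} uses Propositions~\ref{prop:maps} and~\ref{prop:weights}, which are proved independently below.

\begin{proof}[of Theorem~\ref{thm:upper}]
For every $S\subseteq X$ define
\[
\hat\nu(S)=\sum_{y\in\ent(X)}M(y)\prod_{v\in S}\mathbb I[y_v=e_v]\prod_{v\notin S}\theta_v(y_v\mid y_{p(v)}).
\]
If $S$ is ancestral, then $\Pr[y_S=e_S]=\prod_{v\in S}\theta_v(e_v\mid e_{p(v)})>0$, and hence $\hat\nu(S)=\nu_{M,e}(S)$. Both $\pi_{<x}$ and $\pi_{<x}\cup\{x\}$ are ancestral for every topological order $\pi$.

For a release map $\alpha$, let $\sigma_\alpha(J,\mathbf c)$ be the sum of $\hat\nu(S)$ over all sets $S$ of type $(J,\mathbf c)$. Proposition~\ref{prop:weights} gives
\begin{equation}\label{eq:types}
\phi_{M,e}(x)=\sum_\alpha\sum_{J\subseteq H\setminus\{x\}}\sum_{\mathbf c}\frac{w_\alpha(J,\mathbf c)}{|\topos(C)|}\bigl[\sigma_\alpha(J\cup\{x\},\mathbf c)-\sigma_\alpha(J,\mathbf c)\bigr].
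\end{equation}
The maps and the weights are computed by Propositions~\ref{prop:maps} and~\ref{prop:weights}. It remains to find the numbers $\sigma_\alpha(J,\mathbf c)$.

Fix $\alpha$ and $J\subseteq H$. Take an assignment $y_H$ and non-negative numbers $z=(z_h)_{h\in I\cup\{0\}}$. Let $D(y_H,z)$ be the product distribution that fixes the features of $H$ to $y_H$ and gives each $\ell\in G_h$ the value $b$ with probability
\[
\frac{z_h\,\mathbb I[b=e_\ell]+\theta_\ell(b\mid y_{p(\ell)})}{1+z_h}.
\]
This is well defined because every parent of every node lies in $H$. Expanding the product of the numerators, we obtain
\begin{multline*}
\sum_{\mathbf c}\sigma_\alpha(J,\mathbf c)\prod_hz_h^{c_h}\\
=\prod_h(1+z_h)^{|G_h|}\sum_{y_H:\,y_J=e_J}\Bigl(\prod_{v\in H\setminus J}\theta_v(y_v\mid y_{p(v)})\Bigr)\,\E_{D(y_H,z)}[M].
\end{multline*}
The left side has degree at most $|G_h|$ in $z_h$. We evaluate the right side on the grid $\prod_h\{0,\dots,|G_h|\}$ and solve for the coefficients. The matrix of this system is a Kronecker product of nonsingular Vandermonde matrices.

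There are $3^{|H|}\le3^{k+1}$ pairs $(J,y_H)$ with $y_J=e_J$. Since $1+|G_0|\le n$ and $3(1+m)\le(2+m)^2$ for $m\ge0$, one release map needs at most
\[
3n\prod_{h\in I}3(1+|G_h|)\le3n\tau^2
\]
means. There are at most $\tau^2$ maps, which gives the bound $3n\tau^4$. The linear systems have dimension at most $n\tau$ and entries of bit length polynomial in $|N|$, so they are solved exactly in the stated time. The output is a linear combination of the means whose coefficients do not depend on $M$, and it is also correct for real-valued $M$.

If $\CC$ is tame then $\tau\le|N|^{O(1)}$. Each mean is obtained from $\SHAP(\F)$ by Eq.~\eqref{eq:eff}, applied to any entity in the support of the distribution. Conversely, suppose that $\CC$ is rich. A product distribution can be written in polynomial time as a network over an $n$-node member of $\CC$, with tables that ignore the parents. By Eq.~\eqref{eq:eff}, $n$ calls to $\ASV(\F,\CC)$ give the mean of $M$. By Theorem~2 of \citet{vdb}, this suffices to solve $\SHAP(\F)$. \qed
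\end{proof}

\begin{proof}[of Proposition~\ref{prop:examples}]
Let $\Delta$ be the largest in-degree, so that $2^\Delta\le\sz C$. The nodes of the cover contribute at most $(n+1)^c\le(2\sz C)^c$ to the product defining $\tau$. All children of the other inner nodes lie in the cover. Hence there are at most $c\Delta$ such nodes, and together they release at most $c$ sinks. As $2+m\le2^{1+m}$, they contribute at most $2^{c\Delta+c}\le(2\sz C)^c$.

Now add an arc $u\to v$. Every topological order of $C'$ is one of $C$, and no count $m_h$ with $h\ne u$ increases. If $u$ was inner, then $m_u$ increases by at most one. If $u$ was a sink, it contributes a new factor of at most $3$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:maps}]
Suppose that $m_h(\pi)=m_h(\pi')$ for all $h$, and let $\mathrm{pos}(v)$ be the position of $v$ in $\pi$. Then
\[
\sum_\ell\mathrm{pos}(\alpha_\pi(\ell))=\sum_{h\in I}m_h(\pi)\,\mathrm{pos}(h)=\sum_\ell\mathrm{pos}(\alpha_{\pi'}(\ell)).
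\]
By the definition of $\alpha_\pi$, each term of the first sum is at least the corresponding term of the last. So all terms agree and $\alpha_\pi=\alpha_{\pi'}$. It therefore suffices to count the vectors $\mathbf m\in\mathbb Z_{\ge0}^I$ with $\prod_h(2+m_h)\le\tau$. By Rankin's trick, their number is at most
\[
\sum_{\mathbf m\in\mathbb Z_{\ge0}^I}\frac{\tau^2}{\prod_h(2+m_h)^2}=\tau^2\Bigl(\sum_{j\ge2}j^{-2}\Bigr)^k\le\tau^2 .
\]

To list the maps, process the ancestral sets $J\subseteq I$ by increasing size, starting with the empty map for $J=\emptyset$. For each $J$ we store the maps that the topological orders of $C[J]$ induce on the sinks $\ell$ with $\emptyset\ne p(\ell)\subseteq J$. To obtain them, take each $h\in J$ with no child in $J$, extend each map stored for $J\setminus\{h\}$ by sending the new sinks to $h$, and remove duplicates. Every stored map is a restriction of a release map, because an order of $C[J]$ extends to one of $C$. Thus at most $\tau^2$ maps are stored for each of at most $2^k\le\tau$ sets. The list for $J=I$ is the answer. \qed
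\end{proof}

\begin{proof}[of Proposition~\ref{prop:weights}]
Let $C_\alpha$ be the graph on $X$ with the arcs of $C[I]$ and, for each non-isolated sink $\ell$, the arcs $\alpha(\ell)\to\ell$ and $v\to\alpha(\ell)$ for $v\in p(\ell)\setminus\{\alpha(\ell)\}$. Its topological orders are exactly the orders $\pi\in\topos(C)$ with $\alpha_\pi=\alpha$. Every permutation of a group is an automorphism of $C_\alpha$ that fixes $x$. This proves the first claim.

Let $t_\alpha(S)=|\topos(C_\alpha[S])|$. The required number is $t_\alpha(S)\,t_\alpha(X\setminus(S\cup\{x\}))$ if $x\notin S$ and both $S$ and $S\cup\{x\}$ are ancestral in $C_\alpha$. Otherwise it is zero. We have $t_\alpha(\emptyset)=1$ and $t_\alpha(S)=\sum_vt_\alpha(S\setminus\{v\})$, where $v$ ranges over the sinks of $C_\alpha[S]$. The value $t_\alpha(S)$ depends only on the type of $S$, and there are at most $2^{k+1}n\tau\le2n\tau^2$ types. So the recurrence can be evaluated on one representative of each type, using integers no larger than $n!$. Finally, $|\topos(C)|=\sum_\alpha t_\alpha(X)$. \qed
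\end{proof}

\subsection{Couplers}

All cases of Theorem~\ref{thm:lower} use the same device: a linear combination of ASVs that tests whether two separate parts of the input carry the same labels. From now on $e$ is the all-ones entity and graphs have at least two nodes.

Fix integers $K$ and $d$. A \emph{reader} $R$ consists of
\begin{itemize}
\item pairwise disjoint sets $A_1,\dots,A_K,B_1,\dots,B_K\subseteq X$;
\item for each of these sets, an ordered decision diagram on its features with outputs in $[d]\cup\{\bot\}$;
\item a conjunction of literals on features outside these sets.
\end{itemize}
For $a,a'\in[d]^K$, the classifier $M^R_{a,a'}$ accepts an entity if the literals hold and, for every $i$, the diagrams of $A_i$ and $B_i$ output $a_i$ and $a'_i$. For a fixed reader, these classifiers accept disjoint sets of entities.

\begin{definition}[Coupler]
A \emph{$(K,d)$-coupler} on $C$ is a network with graph $C$ and strictly positive tables, together with a list of triples $(\gamma_r,R_r,x_r)$, each consisting of a rational number, a reader and a feature, such that the matrix
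\[
V(a,a')=\sum_r\gamma_r\,\phi_{M^{R_r}_{a,a'},e}(x_r)
\]
satisfies $V(a,a)>2$ for all $a$ and $\sum_{a\ne a'}|V(a,a')|<1$.

A class $\CC$ \emph{has couplers} if there is a constant $c$ such that, for every $K$, there are infinitely many $d$ for which some member of $\CC$ has a $(K,d)$-coupler described by at most $d^c$ bits.
\end{definition}

It is essential that $c$ does not depend on $K$.

\begin{lemma}\label{lem:coupler}
If $\CC$ has couplers, then conditions (a) and (b) of Theorem~\ref{thm:lower} both fail.
\end{lemma}

\begin{proof}
Suppose that (a) holds. We use the arrangement in rows and columns familiar from \textsc{Grid Tiling} \citep[Chapter~14]{cygan}. Fix $t$, put $K=t^2$, and take a $(K,d)$-coupler with $d$ large. Let $g=\lfloor\log_{64}d\rfloor$. Given a 3-CNF formula with $tg$ clauses, split it into $t$ parts of $g$ clauses. A string in $\{0,1\}^{3g}$ assigns a value to each variable occurrence of a part. Identify the $64^g$ pairs of such strings with distinct labels in $[d]$, and index the $K$ coordinates by $(i,j)\in[t]^2$.

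Let $\mathcal S$ be the set of all $(a,a')$ whose labels are pairs $a_{ij}=(u_{ij},v_{ij})$ and $a'_{ij}=(u'_{ij},v'_{ij})$ such that, for all $i$ and $j$:
\begin{enumerate}
\item $u_{ij}=u_{i1}$ and $u_{ii}=v_{ii}$;
\item $u_{ij}$ satisfies part $i$;
\item whenever a variable has an occurrence in part $i$ and one in part $j$, the value given to the first by $u_{ij}$ equals the value given to the second by $v_{ij}$;
\item $v'_{ij}=v'_{1j}$.
\end{enumerate}
If $(a,a)\in\mathcal S$, then $u_{ij}=u_{ii}$ and $v_{ij}=v_{jj}=u_{jj}$, so the strings $u_{ii}$ form a consistent satisfying assignment. Conversely, a satisfying assignment gives such a pair $(a,a)$. Hence $\sum_{(a,a')\in\mathcal S}V(a,a')$ is greater than $1$ if the formula is satisfiable, and less than $1$ otherwise.

For each reader $R$, the classifier $\sum_{(a,a')\in\mathcal S}M^R_{a,a'}$ has a small OBDD. It tests the literals, reads the sets $A_{ij}$ row by row to check conditions 1--3, and reads the sets $B_{ij}$ column by column to check condition 4. Between two sets it remembers at most one string of $3g$ bits. It thus consists of at most $d$ copies of each diagram of $R$, and can be built in time $d^{O(1)}$.

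By linearity, one ASV computation for each triple gives $\sum_{\mathcal S}V$. Hard-wiring the coupler, we get a circuit for formulas with $tg$ clauses of size $d^{c'}\le2^{6c'(g+1)}$, where $c'$ does not depend on $t$. For $t>12c'/\delta$ this is less than $2^{\delta tg}$ for infinitely many $g$, contradicting non-uniform ETH.

Suppose now that (b) holds. On the network of a $(K,d)$-coupler the algorithm makes at most $Q=d^{O(1)}$ queries, with an exponent independent of $K$. Run it for a feature $x$ on the zero function. Any $M$ whose mean vanishes under all the queried distributions produces the same run, so $\phi_{M,e}(x)=0$. Therefore the linear functional $M\mapsto\phi_{M,e}(x)$ is a linear combination of at most $Q$ means under product distributions. Under a product distribution, the matrix $(\E[M^R_{a,a'}])_{a,a'}$ has rank at most one. It follows that $V$ has rank at most $Qd^c$. But $V$ is strictly diagonally dominant, so its rank is $d^K$. This is a contradiction for large $K$. \qed
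\end{proof}

\subsection{Couplers from the distribution}

\begin{lemma}\label{lem:inner}
If $k/\log\sz C$ is unbounded on $\CC$, then $\CC$ has couplers.
\end{lemma}

\begin{proof}
Fix $K$. Put $\beta=\lceil\log\sz C\rceil$ and $d=2^\beta$. There are arbitrarily large $C\in\CC$ with $k\ge6(K\beta+1)$.

Choose one child for each inner node. Following these choices from any node leads to a sink, and we colour the node by the parity of the number of steps. Let $I'$ be a set of at least $k/2$ inner nodes of one colour. Their chosen children, which we call \emph{centres}, have the other colour.

We now form disjoint pairs of features. If a centre $v$ was chosen by a single $u\in I'$, form the pair $(u,v)$ and let the table of $v$ copy $u$. If it was chosen by $j\ge2$ members of $I'$, form $\lfloor j/2\rfloor\ge j/3$ pairs among them. In this case let $v$ equal $1$ exactly when the two features of each of these pairs agree, and add the literal $y_v=1$ to the reader. Every feature that is not a centre is a fair coin, whatever the values of its parents.

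There are at least $k/6\ge K\beta+1$ pairs. Allot $\beta$ of them to each $i\in[K]$, with the first members in $A_i$ and the second members in $B_i$. The diagrams are complete decision trees that output the $\beta$ bits they read. For the first member $u$ of one further pair, add the literal $y_u=0$. This defines a reader $R$ with $M^R_{a,a'}(e)=0$ for all $a,a'$.

The mean of $M^R_{a,a'}$ is zero if $a\ne a'$. It is at least $2^{-n}$ if $a=a'$, since some outcome of the coins is accepted. Replace the table entries $0$ and $1$ by $\eta$ and $1-\eta$, where $\eta=(4n2^nd^{2K})^{-1}$. Each mean changes by at most $n\eta$. By Eq.~\eqref{eq:eff}, the triples $(-3\cdot2^n,R,x)$ for $x\in X$ give $V(a,a')=3\cdot2^n\,\E[M^R_{a,a'}]$. Hence $V(a,a)\ge9/4$ and $\sum_{a\ne a'}|V(a,a')|\le3/4$. Since $K\le n\le\sz C\le d$, the description has $d^{O(1)}$ bits, with an absolute exponent. \qed
\end{proof}

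\subsection{Couplers from the causal order}

Represent an order by real coordinates, with larger coordinates placed earlier. Let
\[
\OO=\{s\in[0,1]^I:\ s_u\ge s_v\text{ for all arcs }u\to v\text{ of }C[I]\},
\]
and for a sink $\ell$ let $q_\ell(s)=\min_{v\in p(\ell)}s_v$, where an empty minimum is $1$. For a set $U$ of sinks,
\begin{equation}\label{eq:vol}
\vol(U):=\int_\OO\prod_{\ell\in U}q_\ell(s)\,ds=\frac{|\topos(C[I\cup U])|}{(k+|U|)!}.
\end{equation}
Indeed, the integral is the volume of the order polytope of $C[I\cup U]$, which splits into one simplex of volume $1/(k+|U|)!$ for each topological order \citep{stanley}. The next lemma converts integrals of this form into ASVs of classifiers.

\begin{lemma}\label{lem:poly}
Let $x$ be a sink, let $d\ge(2\sz C)^K$, and let $A_1,B_1,\dots,A_K,B_K$ be disjoint sets of sinks other than $x$. For $i\in[K]$ and $j\in[d]$, let $f_{i,j}$ and $g_{i,j}$ be multilinear polynomials in the variables $(z_\ell)_{\ell\in A_i}$ and $(z_\ell)_{\ell\in B_i}$ respectively, with integer coefficients of absolute value at most $2^n$. Suppose that:
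\begin{enumerate}
\item[(P1)] No monomial occurs in two of $f_{i,1},\dots,f_{i,d}$. An ordered decision diagram with at most $d^c$ nodes maps each $U\subseteq A_i$ to the index $j$ and the coefficient with which $\prod_{\ell\in U}z_\ell$ occurs, or to $\bot$ if it does not occur. The same holds for the $g_{i,j}$.
\item[(P2)] The matrix
\[
W(a,a')=\int_\OO\prod_{i=1}^Kf_{i,a_i}(q(s))\,g_{i,a'_i}(q(s))\,ds
\]
satisfies $\mu:=\min_aW(a,a)>0$ and $\sum_{a\ne a'}|W(a,a')|\le\mu/4$.
\end{enumerate}
Then $C$ has a $(K,d)$-coupler of $d^{c+O(1)}$ bits, where the implied constant is absolute. The features are independent in its network.
\end{lemma}

\begin{proof}
A \emph{profile} $r$ specifies, for each of the $2K$ sets, a size in $\{0,\dots,n\}$, a sign, and a bit position in $\{0,\dots,n\}$. There are $(2(n+1)^2)^{2K}\le d^6$ profiles. Let $u(r)$ be the sum of the sizes, and let $\kappa(r)$ be the product of the $2K$ signed powers of two that $r$ specifies. We keep only the profiles with $u(r)\le n-k-1$.

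The literals of the reader $R_r$ require the value $1$ on $I\cup\{x\}$, and the value $0$ on all other features outside the $2K$ sets. On each of these sets, the reader runs the diagram of (P1) on the subset of features equal to $1$, and also counts them. It outputs the index $j$ if the count is the specified size, the coefficient has the specified sign, and its absolute value has a $1$ in the specified bit position. Otherwise it outputs $\bot$. Expanding the polynomials into monomials, and their coefficients in binary, gives
\[
W(a,a')=\sum_r\kappa(r)\,W_r(a,a'),\qquad
W_r(a,a')=\sum_UM^{R_r}_{a,a'}(\mathbf 1_{I\cup U\cup\{x\}})\,\vol(U).
\]
Here $U$ ranges over the sets of sinks other than $x$, and only sets of size $u(r)$ contribute to $W_r$.

Once $I$ has been placed, the remaining sinks can come in any order. So by Eq.~\eqref{eq:vol}, the fraction of topological orders with $\pi_{<x}=I\cup U$ is $\omega_{|U|}\vol(U)$, where
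\[
\omega_u=\frac{(k+u)!\,(n-k-u-1)!}{|\topos(C)|}.
\]
Let every feature equal $1$ with probability $\eta$, whatever the values of its parents. Then $|\nu_{M,e}(S)-M(\mathbf 1_S)|\le n\eta$ for every classifier $M$ and every $S$. For $M=M^{R_r}_{a,a'}$ we have $M(\mathbf 1_S)=0$ unless $I\cup\{x\}\subseteq S$. Consequently
\[
\bigl|\phi_{M^{R_r}_{a,a'},e}(x)-\omega_{u(r)}W_r(a,a')\bigr|\le2n\eta .
\]
Take the triples $(\gamma_r,R_r,x)$ with $\gamma_r=3\kappa(r)/(\mu\,\omega_{u(r)})$, and put $\eta^{-1}=16nd^{2K}\lceil\sum_r|\gamma_r|\rceil$. Then $\sum_{a,a'}|V(a,a')-3W(a,a')/\mu|\le1/8$, so (P2) shows that we have a coupler.

By Eq.~\eqref{eq:vol}, $n!\,\mu$ is a positive integer, and $\mu\le2^{n+2Kn}$. Hence all the numbers used have bit length polynomial in $n$, $K$ and $\log d$. As $n$, $K$ and $\sz C$ are at most $d$, the size bound follows. \qed
\end{proof}

We apply Lemma~\ref{lem:poly} twice. In both applications an order $\pi$ is fixed, $x$ is any sink, $m_h=m_h(\pi)$ and $G_h=\alpha_\pi^{-1}(h)\setminus\{x\}$. If the coordinates of $s$ decrease along $\pi$, then $s\in\OO$ and $q_\ell(s)=s_h$ for all $\ell\in G_h$.

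The first application works in any graph, provided the groups are large enough to estimate $s_h$ by sampling. Let $\lambda=k+\lceil\log n\rceil$, and call $h\in I$ \emph{heavy} if $m_h\ge\lambda^{20}$. We use the inequality of \citet{hoeffding}: the average of $m$ independent variables with values in an interval of length $L$ deviates from its mean by at least $\varepsilon$ with probability at most $2\exp(-2m\varepsilon^2/L^2)$.

\begin{lemma}\label{lem:heavy}
If $\bigl(\sum_{h\text{ heavy}}\log m_h\bigr)/\log\sz C$ is unbounded over $C\in\CC$ and $\pi\in\topos(C)$, then $\CC$ has couplers.
\end{lemma}

\begin{proof}
Fix $K$ and put $d=(2\sz C)^K$. For heavy $h$ let $b_h=\lfloor m_h^{1/10}\rfloor$ and $\varepsilon_h=b_h^{-3}$. Then $b_h\ge\lambda^2$ and $b_h\ge m_h^{1/20}$. By assumption there are arbitrarily large $C\in\CC$, with an order $\pi$, such that $\prod_{h\text{ heavy}}b_h\ge(dn)^K$. We may assume $n\ge16$, so that $\lambda\ge k+4\ge5$.

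Since $b_h\le n$, we can greedily choose disjoint sets $Y_1,\dots,Y_K$ of heavy nodes with $d\le\prod_{h\in Y_i}b_h<dn$. Call their members \emph{used}. For each $i$, identify the labels $j\in[d]$ with distinct tuples $(j_h)\in\prod_{h\in Y_i}[b_h]$.

Cut $[1/2,1]$ into $k$ equal intervals and assign them to the inner nodes from top to bottom, in the order $\pi$. For a used node $h$, cut its interval into $b_h$ equal pieces with midpoints $c_{h,1},\dots,c_{h,b_h}$. Each piece has length $1/(2kb_h)\ge5\varepsilon_h$.

\smallskip\noindent\emph{Balanced test sets.}
Fix a used node $h$, and write $b=b_h$ and $\varepsilon=\varepsilon_h$. Choose $b^7$ disjoint pairs in $G_h$. Independently for each pair, put a random member in $T_h$ and the other in $T'_h$. For a fixed $J\subseteq I$, consider the proportions of sinks with $p(\ell)\subseteq J$ in $T_h$ and in $T'_h$. They differ by more than $\varepsilon$ with probability at most $2\exp(-b/2)$. As $2^{k+1}\exp(-b/2)<1$, some choice works for all $J$, and we fix it. Now
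\[
q_\ell(s)=\int_0^1\mathbb I\bigl[p(\ell)\subseteq\{v:s_v>t\}\bigr]\,dt .
\]
Therefore, for every $s$, the averages of $q_\ell(s)$ over $T_h$ and over $T'_h$ differ by at most $\varepsilon$.

\smallskip\noindent\emph{The polynomials.}
Since $|G_h|\ge b^{10}-1$, we can choose $2b$ further sinks $\ell_{h,j},\ell'_{h,j}\in G_h$ for $j\in[b]$, which we call \emph{selectors}. Define
\[
P_{h,j}(z)=z_{\ell_{h,j}}\sum_{\substack{Z\subseteq T_h\\ \left||Z|/b^7-c_{h,j}\right|\le\varepsilon}}\ \prod_{\ell\in Z}z_\ell\prod_{\ell\in T_h\setminus Z}(1-z_\ell).
\]
For $z$ in the unit cube, the sum is the probability that independent coins with biases $z_\ell$ have an average within $\varepsilon$ of $c_{h,j}$. In that event we say that the test \emph{passes}. Define $P'_{h,j}$ in the same way from $\ell'_{h,j}$ and $T'_h$.

Put $f_{i,j}=\prod_{h\in Y_i}P_{h,j_h}$ and $g_{i,j}=\prod_{h\in Y_i}P'_{h,j_h}$. Let $A_i$ consist of the unprimed test sets and selectors of the nodes of $Y_i$, and $B_i$ of the primed ones. The coefficients are integers of absolute value at most $2^n$. The selectors in a monomial determine its label. Its coefficient is then determined by its number of variables in each test set. A diagram can record this information with $(b_h+2)(b_h^7+1)\le b_h^9$ states for each $h\in Y_i$. It has at most $(n+1)(dn)^9\le d^{19}$ nodes, so (P1) holds.

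\smallskip\noindent\emph{Off-diagonal entries.}
All factors of the integrand of $W$ lie in $[0,1]$. If $a\ne a'$, then for some used $h$ the tests on $T_h$ and $T'_h$ have different midpoints. If both pass, the two averages of coins differ by at least $3\varepsilon_h$. Their means differ by at most $\varepsilon_h$, so one of them deviates from its mean by at least $\varepsilon_h$. This has probability at most $4\exp(-2b_h)$. As $b_h\ge\lambda^2\ge4k\log n$, we get $0\le W(a,a')\le4n^{-8k}$. There are at most $d^{2K}\le\prod_{h\text{ used}}b_h^2\le n^k$ such entries, and so their sum is at most $4n^{-7k}$.

\smallskip\noindent\emph{Diagonal entries.}
Given $a$, restrict each used coordinate $s_h$ to lie within $\varepsilon_h/2$ of the midpoint specified by $a$. Restrict every other coordinate to its assigned interval. This box has volume at least $(2n)^{-k}$, and on it the coordinates decrease along $\pi$. Hence it lies in $\OO$, and $q_\ell(s)=s_h\ge1/2$ for $\ell\in G_h$. Each selector contributes a factor of at least $1/2$, and each test passes with probability at least $1-2\exp(-b_h/2)\ge1/2$. Thus $W(a,a)\ge(32n)^{-k}\ge n^{-3k}$.

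Since $4n^{-7k}\le n^{-3k}/4$, condition (P2) holds and Lemma~\ref{lem:poly} applies. \qed
\end{proof}

Small groups do not allow accurate sampling. When the treewidth is bounded we can replace sampling by exact cancellation. The polynomials are found by a pigeonhole argument, as in Siegel's lemma.

\begin{lemma}\label{lem:tw}
If $\CC$ has bounded treewidth and is not tame, then $\CC$ has couplers.
\end{lemma}

\begin{proof}
Let $w$ bound the treewidth. By Lemma~\ref{lem:inner} we may assume $k=O(\log\sz C)$. Fix $K$ and a sequence of graphs in $\CC$ along which $\log\tau/\log\sz C\to\infty$. All estimates below are for graphs far enough along this sequence. Let $\pi$ attain $\tau$.

\smallskip\noindent\emph{Sinks with equal parents.}
We use the characterization of treewidth by elimination orders. There are an undirected supergraph $\Gamma$ of $C$ and a linear order $\prec$ on $X$ such that the $\prec$-smaller neighbours of each node form a clique of size at most $w$. The graph $\Gamma[I]$ inherits this property. It therefore has treewidth at most $w$ and at most $2^wk$ nonempty cliques.

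Discard $x$ and every sink that is a $\prec$-smaller neighbour of an inner node. At most $wk+1$ sinks are discarded, and the parents of any other sink form a clique of $\Gamma[I]$. Let $u_h$ be the number of discarded sinks in $\alpha_\pi^{-1}(h)$, and $v_h$ the number of distinct parent sets among its remaining sinks. Sinks with equal parent sets have the same last parent, so $\sum_hv_h\le2^wk$.

Let $T_h$ be a largest set of remaining sinks of $G_h$ with a common parent set, and let $n_h=\lfloor|T_h|/2\rfloor$. Then
\[
1+m_h\le1+u_h+v_h(2n_h+1)\le2^{u_h+2v_h}(1+n_h).
\]
Give $h$ the weight $\log(1+n_h)$, and let $\Omega$ be the total weight. We have $\Omega\ge\log\tau-O(k)$, and so $\Omega/\log\sz C\to\infty$. Put $d=\lfloor2^{\Omega/(12K)}\rfloor$. This number eventually exceeds every fixed power of $\sz C$.

\smallskip\noindent\emph{Separating the inner nodes.}
There is a set $Z\subseteq I$ with $|Z|\le4K(w+1)$ such that each component of $\Gamma[I]-Z$ has weight at most $\Omega/(4K)$. To find it, root a tree decomposition of $\Gamma[I]$ of width at most $w$. Repeatedly take a lowest bag whose subtree contains surviving nodes of total weight greater than $\Omega/(4K)$, add that bag to $Z$, and remove those nodes. There are fewer than $4K$ rounds.

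The weight of $Z$ is at most $|Z|\log n\le\Omega/2$. We can thus greedily form disjoint unions of components $Y_1,\dots,Y_K$, each of weight between $\Omega/(4K)$ and $\Omega/(2K)$. For $n_h\ge1$, let $Q_h(s)$ be the common value of $q_\ell(s)$ for $\ell\in T_h$. If $h\in Y_i$, then $Q_h$ depends only on the coordinates in $Y_i\cup Z$, because the common parent set is a clique containing $h$. Similarly, every constraint of $\OO$ that involves a node of $Y_i$ involves only nodes of $Y_i\cup Z$.

\smallskip\noindent\emph{Integrating over one part.}
Fix $i$. Consider polynomials $P$ in variables $t_h$, for $h\in Y_i$ with $n_h\ge1$, of degree at most $2n_h$ in $t_h$. Let $\Phi(P)$ be the integral of $P(Q(s))$ over the points $s_{Y_i}\in[0,1]^{Y_i}$ that satisfy the constraints of $\OO$ involving $Y_i$. It is a function of $s_Z$.

Suppose that $P$ is a monomial. Form a set $U$ by taking from each $T_h$ as many sinks as the exponent of $t_h$. Then $\Phi(P)$ is the volume of the set of points of $[0,1]^{Y_i\cup U}$ that, together with $s_Z$, respect all arcs of $C[Y_i\cup U\cup Z]$ with an end outside $Z$. Fix a strict order of the coordinates of $s_Z$. They cut $[0,1]$ into gaps of lengths $\xi_0,\dots,\xi_{|Z|}$. Splitting the volume according to the order of all the coordinates gives
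\[
\Phi(P)=\sum_{\mathbf r\in\{0,\dots,n\}^{|Z|+1}}\psi_{\mathbf r}\prod_{l=0}^{|Z|}\frac{\xi_l^{r_l}}{r_l!}.
\]
Here $\psi_{\mathbf r}\in\{0,\dots,n!\}$ counts the admissible orders with $r_l$ coordinates in gap $l$. Collect these integers, for all orders of $Z$, into a vector $\Psi(P)$ of length $L=|Z|!\,(n+1)^{|Z|+1}$. Extend $\Psi$ linearly. Then $\Psi(P)=0$ implies that $\Phi(P)=0$ almost everywhere.

\smallskip\noindent\emph{Orthogonal polynomials.}
The number of monomials with degree at most $n_h$ in each $t_h$ is $\prod_{h\in Y_i}(1+n_h)$, which lies between $d^3$ and $(d+1)^6$. Choose disjoint sets $E_1,\dots,E_d$ of $d^2$ such monomials each. We construct nonzero polynomials $P_{i,j}$, supported on $E_j$ and with coefficients in $\{-1,0,1\}$, such that
\begin{equation}\label{eq:orth}
\Psi(P_{i,j}P_{i,j'})=0\qquad\text{for all }j'<j .
\end{equation}
Suppose that those with index below $j$ have been chosen. Each of the $2^{d^2}$ sums $P$ of a subset of $E_j$ gives a tuple $(\Psi(PP_{i,j'}))_{j'<j}$. This tuple has at most $dL$ integer entries, each of absolute value at most $d^4n!$. Since $L$ is polynomial in $n$ and $d$ is superpolynomial in $n$,
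\[
(2d^4n!+1)^{dL}<2^{d^2}.
\]
So two different sums give the same tuple, and we let $P_{i,j}$ be their difference.

\smallskip\noindent\emph{Applying Lemma~\ref{lem:poly}.}
For $h\in Y_i$ choose two disjoint lists of $n_h$ sinks of $T_h$. The first lists form $A_i$ and the second lists form $B_i$. Obtain $f_{i,j}$ from $P_{i,j}$ by replacing each power $t_h^r$ with the product of the variables of the first $r$ sinks of the first list. Obtain $g_{i,j}$ in the same way from the second lists. Then
\[
f_{i,j}(q(s))=g_{i,j}(q(s))=P_{i,j}(Q(s)).
\]
A diagram that checks that $U$ meets each list in a prefix, and remembers the lengths of these prefixes, has at most $(n+1)((d+1)^6+1)\le d^8$ nodes. This gives (P1).

If $a_i\ne a'_i$, integrate over $s_{Y_i}$ first. The factors with other indices do not depend on these coordinates, so Eq.~\eqref{eq:orth} gives $W(a,a')=0$. The integrand of $W(a,a)$ is a square. On the open subset of $\OO$ where the coordinates strictly decrease along $\pi$ we have $Q_h=s_h$, and there it is the square of a nonzero polynomial. Hence $W(a,a)>0$ and (P2) holds. \qed
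\end{proof}

\subsection{The lower bounds}

\begin{proof}[of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:coupler}, neither $\CC$ nor any of its subclasses has couplers. Lemma~\ref{lem:inner} gives $k=O(\log\sz C)$, and so $\lambda=O(\log\sz C)$. Let $\pi$ attain $\tau(C)$. By Lemma~\ref{lem:heavy}, the heavy nodes contribute $O(\log\sz C)$ to $\log\tau(C)$. The other inner nodes contribute at most
\[
k\log(2+\lambda^{20})=O(\log\sz C\cdot\log\log\sz C).
\]
This proves the general bound. If $\CC$ has bounded treewidth, it is tame by Lemma~\ref{lem:tw}.

Suppose that $\CC$ is closed under deleting arcs. Keeping only the arcs $\alpha_\pi(\ell)\to\ell$ gives a forest $C'\in\CC$ with $\sz{C'}\le\sz C$ and $\tau(C)\le2^k\tau(C')$. The forests in $\CC$ form a tame class by Lemma~\ref{lem:tw}. Hence $\CC$ is tame.

Finally, suppose that $\CC$ is closed under deleting nodes and is not tame. For every $r$ there are $C\in\CC$ and $\pi$ such that at least $r$ inner nodes have $m_h\ge2^r$. Otherwise, for some fixed $r$, we would have
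\[
\log\tau(C)\le r\log(n+1)+k(r+1)=O(\log\sz C)
\]
throughout $\CC$. Let $C_r\in\CC$ be the subgraph induced by $r$ such nodes and, for each of them, $2^r$ of the sinks it releases. Its inner nodes are exactly the $r$ chosen ones, and in the restriction of $\pi$ each releases $2^r$ sinks. Moreover $\sz{C_r}\le r(2^r+1)2^r$, so both $\log\sz{C_r}$ and the value of $\lambda$ for $C_r$ are $O(r)$. For large $r$ all the inner nodes are therefore heavy, and $\sum_h\log m_h=r^2$. By Lemma~\ref{lem:heavy}, $\CC$ has couplers, a contradiction. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
Theorem~\ref{thm:upper} shows that 1 implies 2. Taking $\F=\OBDD$ shows that 2 implies 3. Theorem~\ref{thm:lower} shows that 3 implies 1. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:vc}]
The class contains all graphs without arcs, so it is rich. If its vertex cover number is bounded, it is tame by Proposition~\ref{prop:examples}, and Theorem~\ref{thm:upper} applies.

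Otherwise its members contain arbitrarily large matchings, so $\CC$ contains every disjoint union of arcs. We reduce from \#3SAT, using copies of variables as in \citet{khosravi}. Take a formula in which every variable occurs, with $m$ occurrences in total. For each occurrence $o$ create an arc $u_o\to v_o$, where $u_o$ is a fair coin and $v_o$ copies $u_o$.

The classifier $M$ first reads the features $u_o$, variable by variable, and checks that all occurrences of each variable agree. It then reads the features $v_o$, clause by clause, and checks that every clause is satisfied. This is an OBDD of size $O(m)$, and $2^m\,\E[M]$ is the number of satisfying assignments. The all-ones entity has positive probability, so Eq.~\eqref{eq:eff} recovers $\E[M]$ from the $2m$ values $\phi_{M,e}(x)$. \qed
\end{proof}

\end{document}
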